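# Near-Tight Lower-bounds on the Bayesian Risk in Every Model via Two Composite Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost when an estimation risk is bounded from below by an $f$-divergence and a small-ball probability. We show that, with a suitable prior, it is enough to apply such a bound to one bit of the parameter. Take any i.i.d. model and any metric loss, with local metric entropy $H$. If every pair of $\rho$-separated composite hypotheses can be tested from $n$ samples, then the parameter can be estimated within $O(a\rho)$ from $O(sn)$ samples whenever $\binom{s+a}{s}\ge H$. Both factors can therefore be $O(\log H)$, which is doubly logarithmic in the packing number. No convexity or regularity is assumed. When the channel may change between rounds of observation, we find the exact order of the loss for each fixed number of rounds.

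## I. Introduction

This work concerns the limits of information-theoretic lower-bounds in parameter estimation. Vandenbroucque, Esposito and Gastpar [1] bound the Bayesian risk through an $f$-mutual information and a small-ball probability. They verify in two examples that the result has the right order. Whether this must happen in general depends on two choices left to the user:

- the divergence;
- the prior, together with the part of the parameter that is treated as the message.

We show that, for the worst-case risk, the second choice nearly always suffices. In every model there is a prior, carried by two well-separated sets, for which the bound of [1], applied to the label of the set, almost attains the risk. In classical terms, Le Cam's method with two mixtures is nearly complete for estimation. This includes high-dimensional and nonparametric problems, which are usually handled with Fano's or Assouad's lemma.

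The proof builds an estimator from tests. The tests have only a constant error probability, so a union bound would multiply the sample size by the metric entropy $H$. We replace it with a recursion on small-ball probabilities that has the form of Pascal's rule. The price falls to $\log H$ in sample size and $\log H$ in accuracy.

## II. Background and definitions

Throughout, $\log$ is in base 2.

### A. $f$-Divergences

For a convex $f$ with $f(1)=0$, let
$$D_f(P\|Q)=\int f(dP/dQ)\,dQ,\qquad I_f(V,X)=D_f(P_{VX}\|P_VP_X).$$
The choice $f(t)=\max\{0,t-\gamma\}$ gives the Hockey-Stick information $E_\gamma$. The choice $f(t)=(t^p-1)/(p-1)$ gives the Hellinger information $\mathcal H_p$.

Let $V$ be uniform on $\{+,-\}$, and let $X$ have law $P_\pm$ given $V=\pm$. Then $E_1(V,X)=\frac12\mathrm{TV}(P_+,P_-)$. The small-ball probability of $V$ is $1/2$, so Corollaries 2 and 1 of [1] give, for every $\hat V=\hat V(X)$ and $p>1$,
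$$\mathbb P(\hat V=V)\le \tfrac12+E_1(V,X),\tag{1}$$
$$\mathbb P(\hat V=V)^p\le 2^{1-p}\big((p-1)\mathcal H_p(V,X)+1\big).\tag{2}$$

### B. Problem Setting

A model is any family of distributions $\{P_w:w\in\mathcal W\}$. Given $W=w$, the samples $X^n=(X_1,\dots,X_n)$ are i.i.d. with law $P_w$.

The loss $\ell$ is a pseudo-metric on $\mathcal W$. It may vanish on distinct points, which allows functionals and nuisance parameters. We write $B(w,r)=\{z:\ell(w,z)\le r\}$. Two sets are *$\rho$-separated* if every point of one has loss greater than $\rho$ from every point of the other.

Priors have finite support and estimators may be randomized. The worst-case Bayesian risk and its quantile version are
$$R_n=\sup_{P_W}\inf_{\hat W}\mathbb E[\ell(W,\hat W)],\qquad r_n=\inf\Big\{r:\ \sup_{P_W}\inf_{\hat W}\mathbb P(\ell(W,\hat W)>r)\le\tfrac1{10}\Big\}.$$
They are the minimax risk and quantile whenever the minimax theorem applies, for instance when $\mathcal W$ is finite.

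**Definition 1.** The local entropy $H(\rho)$ is the logarithm of the largest number of points, with pairwise losses greater than $\rho$, that lie in a ball of radius $2\rho$.

**Definition 2.** A *$\rho$-split prior* consists of a uniform sign $V$ and two priors $P_{W|V=\pm}$ with $\rho$-separated supports. Set
$$\rho_n=\sup\{\rho\ge0:\ E_1(V,X^n)\le \tfrac14\ \text{for some $\rho$-split prior}\},$$
with $\sup\emptyset=0$.

### C. Related Works

Bounds that combine an information measure with a small-ball probability appear in [1]–[4]. Recently, [5] derived many of them from a single Neyman–Pearson converse. These works establish tightness in particular problems. For the two-mixture method, see [6].

General converses have required structure. Le Cam [7], Birgé [8], and Yang and Barron [9] treat losses comparable to the Hellinger distance, for which tests have exponentially small errors. Donoho and Liu [10] and Polyanskiy and Wu [11] show that two points suffice for real linear functionals on convex models. The characterization for convex decision problems in [12] leaves a gap given by the logarithm of a fractional covering number. For arbitrary models and metrics, the only converse we know amplifies each test and takes a union bound as in [7], [8]. It costs a factor of order $H$ in sample size.

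We borrow three devices:

- Lemma 2 is Hadamard decoding, as used in error-correcting output codes [13].
- The random sets in Lemma 3 come from the partitions of Calinescu, Karloff and Rabani [14]. Their analysis through ratios of ball measures follows [15], [16].
- The Appendix uses the standard first-moment proof of expansion.

## III. The lower bounds

The main result is the following.

**Theorem 1.** *In every model and for every $n\ge1$,*
$$r_n\ge\rho_n/2\qquad\text{and}\qquad R_n\ge\rho_n/8.\tag{3}$$
*Conversely, there is a universal integer $C$ with the following property. If $\rho>\rho_n$ and the integers $s,a\ge1$ satisfy $\binom{s+a}{s}\ge H(\rho)$, then*
$$r_{Csn}\le Ca\rho.\tag{4}$$

We prove (4) in a form that uses the observations only through tests. In the next definition, Lemmas 1–3 and Theorem 2, the set $\mathcal W$ is finite.

**Definition 3.** A channel from $\mathcal W$ to $\mathcal Y$ is *$(\rho,\delta)$-testing* if every $\rho$-separated pair $A_+,A_-\subset\mathcal W$ admits a test $\varphi:\mathcal Y\to\{\pm1\}$ with $\mathbb P_w(\varphi(Y)\ne\pm1)\le\delta$ for all $w\in A_\pm$.

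A *round* is one use of such a channel with input $W$. The channel of each round may be chosen from a finite family by a known rule that depends on the earlier outputs.

**Lemma 1.** *If $\rho>\rho_n$, then the channel $w\mapsto X^{125n}$ is $(\rho,10^{-3})$-testing.*

*Proof.* We may assume that $A_+$ and $A_-$ are non-empty. For all priors on $A_+$ and $A_-$, the two mixture laws of $X^n$ are at total variation distance greater than $1/2$.

The minimax theorem on the product of the two simplices gives a $[0,1]$-valued $\psi$ with
$$\min_{w\in A_+}\mathbb E_w\psi(X^n)-\max_{w\in A_-}\mathbb E_w\psi(X^n)\ge\tfrac13 .$$
Average $\psi$ over 125 independent blocks and threshold in the middle of this gap. By Hoeffding's inequality, the error is at most $e^{-250/36}<10^{-3}$. ∎

Binary tests already handle any number of separated hypotheses, with no further observations.

**Lemma 2.** *Let $A_1,\dots,A_M$ be pairwise $\rho$-separated. A $(\rho,\delta)$-testing channel admits a decoder that outputs $i$ with probability at least $1-8\delta$, for every $i$ and every $w\in A_i$.*

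*Proof.* For $\varepsilon\in\{\pm1\}^M$, let $\varphi_\varepsilon$ test $\bigcup_{\varepsilon_i=1}A_i$ against $\bigcup_{\varepsilon_i=-1}A_i$. Put
$$c_i(y)=2^{-M}\sum_\varepsilon\varepsilon_i\varphi_\varepsilon(y).$$
Bessel's inequality gives $\sum_ic_i(y)^2\le1$. Hence at most one index has $c_i(y)>3/4$, and the decoder outputs that index if it exists.

For $w\in A_i$, the variable $1-c_i(Y)$ is non-negative and has mean at most $2\delta$. Markov's inequality finishes the proof. ∎

The next lemma is the central step. It turns a ratio of two small-ball probabilities into a small-ball probability.

**Lemma 3.** *Let $q$ be a non-zero finite measure on $\mathcal W$ and let $r\ge0$. From the output $Y$ of one round, one can compute a probability measure $q'$ with the following property. For every $w$ with $q(B(w,r))>0$,*
$$q'(B(w,r))\ \ge\ \big(1-u_w(Y)\big)\,\frac{q(B(w,r))}{q(B(w,r+\rho))},\tag{5}$$
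*where $0\le u_w\le1$ and $\mathbb E_w[u_w(Y)]\le8\delta$.*

*Proof.* Give each $z$ in the support of $q$ an independent exponential clock of rate $q(z)$. Let $\tau$ be the order in which the clocks ring, and define
$$A_z^\tau=\{w:\ z\text{ is the first point of }B(w,r+\rho)\text{ in the order }\tau,\ \text{and }\ell(w,z)\le r\}.$$

These sets are pairwise $\rho$-separated. Indeed, suppose that $w\in A_z^\tau$, $w'\in A_{z'}^\tau$ and $\ell(w,w')\le\rho$. Then $z'\in B(w,r+\rho)$ and $z\in B(w',r+\rho)$. Neither point can precede the other, so $z=z'$.

Let $\hat z_\tau$ be the decoder of Lemma 2 for this family. Given $Y=y$, let $q'$ be the law of $\hat z_\tau(y)$ over the random order $\tau$.

Fix $w$, and let $G$ be the event that $w\in\bigcup_zA_z^\tau$. It occurs exactly when the first point of $B(w,r+\rho)$ lies in $B(w,r)$. Its probability is therefore the ratio in (5).

Let $u_w(y)$ be the probability, conditional on $G$, that $w\notin A^\tau_{\hat z_\tau(y)}$. Applying Lemma 2 for each $\tau$ gives $\mathbb E_w[u_w(Y)]\le8\delta$. A correct output lies in $B(w,r)$, which proves (5). ∎

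**Theorem 2.** *Let $q_0$ be a non-zero finite measure on $\mathcal W$, and let $s,a\ge1$ be integers. There is an estimator that uses at most $402s$ rounds of $(\rho,10^{-3})$-testing channels and satisfies*
$$\mathbb P_w\big(\ell(w,\hat W)>4401\,a\rho\big)\le\tfrac1{10}$$
*at every $w$ for which*
$$q_0(B(w,\rho))>0\quad\text{and}\quad\log\frac{q_0(B(w,2\rho))}{q_0(B(w,\rho))}\le\binom{s+a}{s}.\tag{6}$$

*Proof.* Put $\delta=10^{-3}$ and fix $w$ satisfying (6). The procedure below does not depend on $w$. It maintains a probability measure $q$ and a radius $r$, and we track
$$\lambda(q,r)=-\log q(B(w,r)).$$
This quantity is non-negative and non-increasing in $r$.

*Update.* An update at radius $r$ replaces $q$ by $q^+=(q+q')/2$, where $q'$ comes from Lemma 3. We always have $\lambda(q^+,\cdot)\le\lambda(q,\cdot)+1$.

Suppose that $\lambda(q,r)<\infty$. With probability at least $1-16\delta$ we have $u_w\le1/2$, and then
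$$\lambda(q^+,r)+\lambda(q,r+\rho)\le\lambda(q,r)+2.\tag{7}$$
Up to the additive constant, this is Pascal's rule: one term spends a round and the other spends $\rho$ in accuracy.

*Stages.* Let $J=\min(s,a)$, $M=\max(s,a)$, $A=\lceil24M/J\rceil$ and $b=A/4$. Then
$$JA\le25M,\qquad b\ge6,\qquad b^J\ge\Big(\frac{e(s+a)}{J}\Big)^J\ge\binom{s+a}{s}.\tag{8}$$
We describe two kinds of stage. Each starts from a finite $\lambda=\lambda(q,r)$ and ends with a value $\lambda_{\rm new}$ that satisfies, conditionally on the past,
$$\lambda_{\rm new}\le\lambda+1,\qquad\mathbb P_w(\lambda_{\rm new}\le\lambda/b+9)\ge\tfrac12.\tag{9}$$

*First kind: one round, and the radius grows by $A\rho$.* Draw $j$ uniformly from $\{0,\dots,A-1\}$ and update at radius $r+j\rho$. The differences
$$\Delta_j=\lambda(q,r+j\rho)-\lambda(q,r+(j+1)\rho)$$
are non-negative and sum to at most $\lambda$. Hence $\Delta_j\le4\lambda/A$ with probability at least $3/4$. By (7), $\lambda_{\rm new}\le\Delta_j+2$ with probability at least $1-16\delta$. This gives (9).

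*Second kind: $A$ rounds, and the radius grows by $\rho$.* Starting from $q^{(0)}=q$, perform $A$ successive updates at radius $r$. Write $x_t=\lambda(q^{(t)},r)$ and $y_t=\lambda(q^{(t)},r+\rho)$. The two properties of an update give
$$\mathbb E_w[x_{t+1}\mid\text{past}]\le x_t+2-(1-16\delta)y_t .$$
Summing over $t$ and using $x_A\ge0$, we obtain $\sum_{t<A}\mathbb E_w[y_t]\le2\lambda+4A$.

Let $\bar q=A^{-1}\sum_{t<A}q^{(t)}$. By convexity of $-\log$,
$$\mathbb E_w[\lambda(\bar q,r+\rho)]\le2\lambda/A+4 .$$
End the stage with the measure $(q+\bar q)/2$. Markov's inequality gives (9).

*Initialization.* Apply Lemma 3 to $q_0$ with $r=\rho$. With probability at least $1-16\delta$, the resulting measure has $\lambda_0\le\binom{s+a}{s}+1$. We condition on this event.

*Iteration.* Run $S=16J$ stages, of the first kind if $s\le a$ and of the second kind otherwise. Let $I_i$ indicate the event in (9) at stage $i$. Then $\lambda_i\le b^{-I_i}\lambda_{i-1}+9$, and so
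$$\lambda_S\le b^{-(I_1+\dots+I_S)}\lambda_0+9\sum_{i=1}^S2^{-(I_{i+1}+\dots+I_S)}.$$
We have $\mathbb E_w[2^{-I_i}\mid\text{past}]\le3/4$, so the second term has mean at most 36.

For the same reason, the event $\mathcal E=\{\sum_iI_i\ge J\}$ fails with probability at most $2^J(3/4)^{16J}\le0.021$. On $\mathcal E$, the first term is at most 2 by (8). Therefore $\mathbb E_w[\lambda_S\mathbf 1_{\mathcal E}]\le38$.

*Output.* Draw $j$ uniformly from $\{0,\dots,3999\}$. Apply Lemma 3 at radius $r+j\rho$ and sample $\hat W$ from $q'$. Given the past and $j$, inequality (5) shows that $\ell(w,\hat W)\le r+j\rho$ with probability at least
$$(1-8\delta)2^{-\Delta_j}\ge1-8\delta-\Delta_j .$$
The mean of $\Delta_j$ over $j$ is at most $\lambda_S/4000$. The total failure probability is thus at most
$$16\delta+0.021+8\delta+38/4000<\tfrac1{10}.$$

If $s\le a$, we used $16s+2$ rounds and a radius of at most $(4001+400a)\rho$. Otherwise we used at most $400s+2$ rounds and a radius of at most $(4001+16a)\rho$. ∎

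*Proof of Theorem 1.* Under a $\rho$-split prior, an estimate with loss at most $\rho/2$ identifies $V$. If $E_1(V,X^n)\le1/4$, then (1) gives $\mathbb P(\ell(W,\hat W)>\rho/2)\ge1/4$. This proves (3).

For (4), restrict the model to the finite support of a given prior. By Lemma 1, each block of $125n$ samples is a round.

Let $q_0$ be the counting measure on a maximal subset of the support with pairwise losses greater than $\rho$. Every $w$ in the support has $q_0(B(w,\rho))\ge1$ and $q_0(B(w,2\rho))\le2^{H(\rho)}$. Theorem 2 therefore applies at every such $w$, and $C=125\cdot402$ suffices. ∎

We now specialize $s$ and $a$.

**Corollary 1.** *Let $\rho>\rho_n$, and suppose that $H=\max\{2,H(\rho)\}$ is finite. Then*
$$r_{Cn\lceil\log H\rceil}\le C\rho\lceil\log H\rceil.$$
*For each integer $j\ge1$, with $k=\lceil jH^{1/j}\rceil$, one also has*
$$r_{Cjn}\le Ck\rho\qquad\text{and}\qquad r_{Ckn}\le Cj\rho.$$
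*If $\ell(w,w')=\|T(w)-T(w')\|$, for any map $T:\mathcal W\to\mathbb R^d$ and any norm, these statements hold with $H=d\log5$.*

*Proof.* Use $\binom{2s}{s}\ge2^s$ and $\binom{j+k}{j}\ge(k/j)^j$. The last claim is the volumetric packing bound. ∎

Thus the accuracy can be kept within a constant factor at the cost of an arbitrarily small power of $H$ in sample size, and vice versa.

**Corollary 2.** *Suppose that $\ell$ is bounded and that, for some $K$, $H(\rho)\le K(1+1/\rho)^K$ for all $\rho>0$. For each $\kappa>0$ there is a constant $C'$ such that*
$$R_m\le C'(\rho_n+n^{-\kappa})\log n\qquad\text{for all } n\ge2,\ m\ge C'n\log^2n.$$
*In particular, for $\alpha\ge0$, $R_n=n^{-\alpha+o(1)}$ if and only if $\rho_n=n^{-\alpha+o(1)}$.*

*Proof.* Take $\rho=\rho_n+n^{-\kappa}$ and $s=a=O(\log n)$. Run the estimator of Theorem 1 on $k$ independent batches. Select an output whose ball of radius $2Ca\rho$ contains more than half of the outputs, if there is one.

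By Hoeffding's inequality, more than half of the outputs are within $Ca\rho$ of $w$, except with probability $e^{-0.32k}$. In that case the selected output is within $3Ca\rho$ of $w$. Choose $k=O(\kappa\log n)$. The last claim follows from (3) by taking $\kappa>\alpha$. ∎

**Corollary 3.** *Suppose that every 1-Lipschitz function $F:\mathcal W\to\mathbb R$ can be estimated within $\epsilon$ from $n$ samples, with probability at least $4/5$ at every $w$. Then the conclusions of Corollary 1 hold for every $\rho>2\epsilon$.*

*Proof.* Given a $\rho$-split prior with $\rho\ge2\epsilon$, let $F$ be the distance to one of the two supports. Thresholding its estimate at $\epsilon$ recovers $V$ with probability at least $4/5$. By (1), $E_1(V,X^n)>1/4$. Hence $\rho_n\le2\epsilon$. ∎

**Remark 1.** The Hockey-Stick divergence is not essential here. For a split prior, the density $dP_{VX^n}/d(P_VP_{X^n})$ takes the values $1\pm u$, where $|u|\le1$ and $\mathbb E|u|=2E_1$. Convexity gives
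$$(p-1)\mathcal H_p\le2(2^{p-1}-1)E_1 .$$
When $E_1\le1/4$, the right-hand side of (2) is at most $(1+2^{1-p})/2<1$. Each Hellinger bound of [1] therefore yields $R_n\ge c_p\rho_n$, with $c_p>0$ depending only on $p$.

**Remark 2.** The authors of [1] ask how their bounds compare with the $f$-informativity bounds of [4]. For the worst-case risk, Theorem 1 shows that no valid lower-bound improves on theirs by more than the factors above. The comparison requires a free choice of split prior, and it makes no claim about a prior fixed in advance. Moreover, $\rho_n$ involves mixtures of $n$ samples and need not be easy to evaluate.

## IV. Examples

The first example shows a one-bit bound recovering the dependence on dimension. The second measures how far Theorem 2 can be improved.

### A. Gaussian mean in $d$ dimensions

**Example 1.** Let $P_w=\mathcal N(w,\sigma^2I_d)$ with the Euclidean loss.

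Two simple hypotheses give only the order $\sigma/\sqrt n$. Now fix $\rho>\rho_n$. A ball of radius $2\rho$ contains $M\ge2^d$ points at mutual distances greater than $\rho$. By Lemmas 1 and 2, they can be decoded from $125n$ samples with error at most $0.008$.

Under the uniform prior, the mutual information is at most $250n\rho^2/\sigma^2$ nats. By Fano's inequality it is at least $0.64d$ nats. Hence
$$\rho_n\ge\frac{\sigma}{20}\sqrt{\frac dn},$$
which matches the risk of the sample mean up to a constant.

### B. A fixed number of rounds

**Example 2.** Let $\mathcal W$ be a finite metric space with $h=\log|\mathcal W|\ge1$, observed through exactly $s$ rounds of $(\rho,\delta)$-testing channels.

For fixed $s$ and fixed $\delta\le1/(320s)$, the worst-case accuracy in this example has order exactly $h^{1/s}\rho$.

**Theorem 3.**

*(i) If $\delta\le1/(320s)$, some estimator has loss at most $41s^2h^{1/s}\rho$ with probability at least $9/10$, at every $w$.*

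*(ii) For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. For all integers $s,a\ge1$, there are a metric space with $h\le(C_\delta a)^s$ and $s$ rounds of $(1,\delta)$-testing channels such that, under the uniform prior, every estimator has $\mathbb P(\ell(W,\hat W)>a)\ge3/8$.*

*Proof.* See the Appendix. ∎

For $s=1$ and $\delta<1/4$, part (ii) is an ordinary model with one sample, in which $\rho_1\le1$ and $r_1\ge c\log|\mathcal W|$. The extra samples in Corollary 1 therefore cannot be dropped.

For $s\ge2$, the channels in part (ii) change from round to round. We do not know whether Theorem 1 is sharp for i.i.d. models, or whether constant factors in both sample size and accuracy suffice there. Part (ii) shows that a proof with constant factors would have to use that the same channel is repeated.

## Appendix

### A. Proof of Theorem 3(i)

Put $\eta=1/(20s)$ and $A=\lceil2h^{1/s}/\eta\rceil\le41sh^{1/s}$. Start from the uniform measure and the radius $0$, so that $\lambda\le h$.

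In each round, draw $j$ uniformly from $\{0,\dots,A-1\}$ and apply Lemma 3 at radius $r+j\rho$. Then replace $(q,r)$ by $(q',r+A\rho)$. By Markov's inequality, except with probability $\eta+16\delta$,
$$\lambda_{\rm new}\le\frac{\lambda}{\eta A}+1\le\frac{\lambda}{2h^{1/s}}+1.$$
If the first $t\le s-1$ rounds succeed, induction gives $\lambda\le2h^{1-t/s}$.

In round $s$, sample $\hat W$ from $q'$. As in the output step of Theorem 2, this fails with probability at most $8\delta+2h^{1/s}/A\le8\delta+\eta$. The total failure probability is at most $s(\eta+16\delta)\le1/10$, and the final radius is $sA\rho$. ∎

### B. Proof of Theorem 3(ii)

Put $g=2a+1$. The metric on a graph will be the graph distance truncated at $g$. Two sets are then 1-separated exactly when they are disjoint and no edge joins them.

We first turn a graph $G$ on $L\ge2$ vertices into a larger graph $G^+$. Set
$$\Omega=\max\{3,\lceil2/\delta\rceil\},\qquad\beta=\frac1{110\cdot2^\Omega L^2},\qquad\epsilon=\frac{\beta}{\Omega L},$$
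$$D=\Omega+\lceil2L/\epsilon^2\rceil,\qquad N=8gL^3(2DL)^g.$$

Take $D$ partitions of $[N]$ into blocks of size $L$. Blocks of different partitions are regarded as distinct. Call a block *primary* if it belongs to one of the first $\Omega$ partitions, and *secondary* otherwise. Call a block $F$ *clean* if no two distinct points of $F$ are connected by a chain of fewer than $g$ other blocks.

**Lemma 4.** *The partitions can be chosen so that:*

1. *every set of $k\le\beta N$ points meets at least $(\Omega-2)k$ primary blocks;*
2. *any two disjoint sets, each of size at least $\epsilon N$, meet a common secondary block;*
3. *at most a fraction $1/(4L)$ of the primary blocks are not clean.*

*Proof.* Choose the partitions independently and uniformly.

For 1, fix a set of $k$ points and place them one at a time in each primary partition. A placement lands in an already occupied block with conditional probability at most $2kL/N$. Failure requires at least $2k$ such collisions among the $\Omega k$ placements. A union bound over sets of size $k$ gives
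$$\Big(\frac{eN}{k}\Big)^k2^{\Omega k}\Big(\frac{2kL}{N}\Big)^{2k}\le10^{-k}.$$
These terms sum to at most $1/9$.

For 2, fix two such sets and one secondary partition. Reveal the blocks covering the first set one at a time. At least $\epsilon N/L$ blocks are needed. Until the second set is met, each new block meets it with probability at least $\epsilon$. All secondary partitions therefore fail with probability at most $e^{-(D-\Omega)\epsilon^2N/L}\le e^{-2N}$. There are at most $4^N$ pairs of sets.

For 3, condition on a primary block $F$. If $F$ is not clean, consider a shortest chain between two distinct points of $F$. It consists of $k<g$ distinct blocks and $k+1$ distinct points, of which only the endpoints lie in $F$.

There are at most $L^2N^{k-1}D^k$ choices for these points and for the partitions containing the blocks. Reveal the blocks in order. Each contains the next prescribed point with conditional probability at most $L/(N-gL)\le2L/N$. Thus $F$ fails to be clean with probability at most
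$$gL^2(2DL)^g/N=1/(8L).$$
By Markov's inequality, property 3 fails with probability at most $1/2$.

The three failure probabilities sum to less than 1. ∎

Define $G^+$ by placing a copy of $G$ on each primary block and a complete graph on each secondary block. Let $K$ be the channel that outputs one of the $\Omega$ primary blocks containing its input, chosen uniformly.

*The channel $K$ is $(1,\delta)$-testing.* Let $A_+,A_-$ be 1-separated. By property 2, one of them, say $A_+$, has fewer than $\epsilon N$ points. The union $U$ of the primary blocks meeting $A_+$ then has at most $\beta N$ points.

By property 1 and Hall's theorem, each point of $U$ can be assigned $\Omega-2$ of its primary blocks, with no block assigned twice. Answer $+$ exactly when the observed block is assigned to a point of $A_+$. The error is at most $2/\Omega\le\delta$ for inputs in $U$, and it is zero for inputs outside $U$.

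*Clean blocks preserve distances.* Consider a path of length less than $g$ between two points of a clean primary block. Each excursion through edges of other blocks returns to its starting point, so it can be deleted. On that block, the truncated metric of $G^+$ thus equals that of $G$.

*The construction.* Let $G_0$ consist of two isolated vertices, let $G_{t+1}=G_t^+$, and take $\mathcal W=G_s$. Since $D=O_\delta(L^7)$, we have $\log N\le C_\delta a\log L$. Hence $h\le(C_\delta a)^s$.

The first round uses the channel $K$ of $G_s$ and reveals a copy of $G_{s-1}$. Each later round uses the channel $K$ of the most recently revealed copy, and reports inputs outside that copy exactly. Sets that are separated in $\mathcal W$ remain separated within a copy. All these channels are therefore $(1,\delta)$-testing on $\mathcal W$.

Under the uniform prior, each revealed block is uniform among the primary blocks of the current copy, and $W$ is uniform within that block. By property 3, all $s$ revealed blocks are clean except with probability
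$$\sum_{t<s}\frac1{4|G_t|}\le\frac14 .$$
When they are all clean, the final posterior is uniform on two points at distance $2a+1$. Every estimate is farther than $a$ from at least one of them. The error probability is therefore at least $\frac34\cdot\frac12=\frac38$. ∎
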